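# The Price Of Sure Constraints In Markov Decision Processes With Compact State And Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Markov decision processes with compact state and action spaces whose $k$ cumulative costs over $T$ periods must not exceed $\alpha T$, with probability one. The model is assumed to satisfy a two-sided Doeblin condition and to have nonnegative costs and a cost-free action. If actions do not change the null sets of the transition law, then for almost every $\alpha$ the optimal reward is $TV(\alpha)-(\kappa(\alpha)+o(1))\log T$, where $V$ is the value of the average-reward linear program. No smoothness, strict concavity or uniqueness is assumed. The constant $\kappa(\alpha)$ is the value of a deterministic periodic control problem over the optimal policies of the Lagrangian. Constant controls suffice for $k\le3$, but for $k=4$ cycling on a logarithmic time scale can be strictly better. Without the condition on null sets, $\kappa(\alpha)$ remains an upper bound, but the limit can fail to exist on a set of budgets of positive measure.

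*Keywords:* constrained Markov decision processes; sure constraints; Lagrange technique; logarithmic loss; periodic control; Macbeath regions.

*AMS subject classifications.* 90C40; 93E20; 52A41

## 1 Introduction And Notation

Kurano, Nakagami and Huang [10] reduced constrained average-reward Markov decision processes (MDPs) on compact spaces to a linear program. Under Doeblin and irreducibility conditions, they showed that a stationary policy which is optimal for the Lagrangian solves the problem. Such a policy respects a budget only in the long run, as do the sample-path solutions of Ross and Varadarajan [15]. This leaves open how much reward is lost when the budget may not be exceeded.

The order of the loss has been studied mainly for independent inputs. Logarithmic bounds under regularity conditions are due to Lueker [12], Jasin [9], Wang and Wang [16] and Bray [4]; Chen and Wang [6] obtain $O(\log^2T)$ regret for certain degenerate problems. When $V$ is smooth and strongly concave, the re-solving calculations in these papers suggest the constant $\frac12\operatorname{tr}(H\Sigma)$, where $H=-\nabla^2V(\alpha)$ and $\Sigma$ is the covariance of the costs. At special budgets the loss can be polynomial ([1,3]), so a general logarithmic law must exclude a null set.

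For MDPs, $\frac12\operatorname{tr}(H\Sigma)$ is not the answer in general. The Lagrangian often has several optimal policies, and then $V$ is affine on a face through $\alpha$. Moving the remaining budget within this face is free, but it changes both $H$ and $\Sigma$. In this paper we determine the constant, whatever the rank of $H$ and the dimension of the face. The main tool is a density theorem for arbitrary concave functions. The summation of second-order losses along the budget path follows [4,9,16], and steering that path appears, for another purpose, in [3].

The remainder of this section states the results. Section 2 treats the geometry of $V$ and Section 3 the Lagrangian problem. The upper and lower bounds are proved in Sections 4 and 5, and the constant is examined in Section 6.

Let $S$ be the state space, $K=\{(x,a):a\in A(x)\}$, $Q$ the law of motion, $r$ the reward and $c=(c_1,\dots,c_k)$ the costs. The state and action at time $t$ are $X_t,\Delta_t$. Policies may be randomized and history dependent. A randomized stationary policy $\Phi$ has transition kernel $Q_\Phi$. We write $B(S)$ for the bounded Borel functions, $P(\cdot)$ for probability measures, $\langle f,\mu\rangle=\int f\,d\mu$, and $Qw(x,a)=\int w\,dQ(\cdot|x,a)$. Measurable selections are used as in [2].

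The following are assumed throughout.

(i). $S$ and $K$ are compact metric spaces, $r$ and $c$ are continuous, and $Q$ is weakly continuous.

(ii). $c\ge0$, and some stationary policy, called *idle*, has zero cost in every state.

(iii). There are $\gamma\in P(S)$, $m_0$ and $C_0$ such that, for all $(x,a)\in K$ and all $\Phi$,
$$Q(\cdot|x,a)\le C_0\gamma,\qquad \sum_{t=1}^{m_0}Q_\Phi^t(\cdot|x)\ge\gamma/C_0 .$$

Assumption (iii) strengthens the Doeblin hypothesis and Condition B2 of [10]. It holds for independent inputs, for transition densities bounded above and below, and for finite $S$ when every $\Phi$ is irreducible. For the lower bound we use the following.

**Condition N.** For each $x$, the measures $Q(\cdot|x,a)$, $a\in A(x)$, have the same null sets.

Let $V_T(x,\alpha)$ be the value of
$$\text{Problem(B):}\quad\text{maximize } E^\pi_x\sum_{t<T}r(X_t,\Delta_t),\quad\text{subject to }\sum_{t<T}c(X_t,\Delta_t)\le\alpha T\ \text{ a.s.}$$
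Let $O(K)=\{\mu\in P(K):\mu_S=\mu Q\}$, where $\mu_S$ is the state marginal. This set is compact and convex. Disintegrating $\mu\in O(K)$ gives a stationary policy, the *policy of $\mu$*. Put
$$V(\alpha)=\max\{\langle r,\mu\rangle:\mu\in O(K),\ \langle c,\mu\rangle\le\alpha\},\qquad R_T(x,\alpha)=TV(\alpha)-V_T(x,\alpha).$$

Fix $\bar c>\max_{l}\max_Kc_l$ and let $\mathcal U=[0,\bar c]^k$. We allow *disposal*: together with $a$, the controller may choose to be charged any vector in $\mathcal U$ that is at least $c(x,a)$. This preserves the assumptions, and changes neither $V$ nor $V_T$ on $\mathcal U$. We keep the notation $K,c$ for the enlarged model, in which $V$ can be defined by equality constraints.

If $V$ is differentiable at $\beta$, let $O(\beta)$ be the set of maximizers of $\langle r-\nabla V(\beta)\cdot c,\mu\rangle$ on $O(K)$. The *face*
$$F(\beta)=\{\langle c,\mu\rangle:\mu\in O(\beta)\}$$
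is the set where $V$ meets its tangent plane at $\beta$. Its relative interior is $\operatorname{ri}F(\beta)$. Where $V$ has a second-order Taylor expansion, $-H$ denotes its Hessian. Let $\Sigma(\mu)=\lim_n n^{-1}\operatorname{Cov}\sum_{t<n}c(X_t,\Delta_t)$ under the policy of $\mu$.

A *schedule* for $\alpha$ is a periodic step function $\mu(s)\in O(\alpha)$ with $\langle c,\mu(s)\rangle\in\operatorname{ri}F(\alpha)$. Here $s$ represents minus the logarithm of the remaining time. The average future consumption, or *plan*, is
$$p(s)=\int_0^\infty e^{-t}\langle c,\mu(s+t)\rangle\,dt .$$
With $L$ denoting the period, define
$$\kappa(\alpha)=\inf_{\text{schedules}}\ \frac1{2L}\int_0^L\operatorname{tr}\big[H(p(s))\,\Sigma(\mu(s))\big]\,ds.\tag{1.1}$$
Thus the noise belongs to the policy in use, and the curvature belongs to the plan. Let $\kappa_0(\alpha)$ be the infimum over constant schedules.

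**Theorem 1.1.** Assume (i)–(iii). For Lebesgue almost every $\alpha\in\mathcal U$, we have $\alpha\in\operatorname{ri}F(\alpha)$, $H$ exists and is continuous on $\operatorname{ri}F(\alpha)$, and the following hold for every $x\in S$.

(a) $\limsup_{T\to\infty}R_T(x,\alpha)/\log T\le\kappa(\alpha)<\infty$.

(b) If Condition N holds, or if $H$ is bounded on $\operatorname{ri}F(\alpha)$, then $R_T(x,\alpha)/\log T\to\kappa(\alpha)$.

**Theorem 1.2.** (a) Assume (i)–(iii). If $k\le3$, or if $Q$ does not depend on the action, then $\kappa=\kappa_0$ almost everywhere.

(b) There is a model with $k=4$, satisfying (i)–(iii) and Condition N, in which $\kappa<\kappa_0$ on an open set.

(c) There is a two-state model with $k=2$, satisfying (i)–(iii), in which $R_T/\log T$ has lower limit $0$ and upper limit at least $1/4$ on a set of budgets of positive measure.

## 2 Second-Order Behaviour Near A Face

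For $\beta\in\operatorname{int}\mathcal U$ and $h>0$, let
$$W(\beta,h)=\{w:2V(\beta)-V(\beta+w)-V(\beta-w)\le h\},$$
with $V=-\infty$ outside $\mathcal U$. This is a symmetric convex body, and $W(\beta,sh)\subset sW(\beta,h)$ for $s\ge1$. These sets are functional versions of the regions of Macbeath [13]. The next lemma adapts their overlap property, due to Ewald, Larman and Rogers [8].

**Lemma 2.1.** If $\beta'-\beta\in\frac12W(\beta,h)$, then $\frac14W(\beta,h)\subset W(\beta',h)\subset3W(\beta,h)$.

*Proof.* Let $\psi\ge0$ be a supporting plane at $\beta$ minus $V$, and write $\beta'=\beta+w$. Then $\psi\le h$ on $\beta+W(\beta,h)$ and $\psi(\beta\pm w)\le h/2$. Hence $\frac12W(\beta,h)\subset W(\beta',2h)$, which gives the first inclusion.

If $y\in W(\beta',h)$, then $\psi(\beta'+y)+\psi(\beta'-y)\le2h$. Since $\beta\pm y/2$ is the midpoint of $\beta'\pm y$ and $\beta-w$, we get $y/2\in W(\beta,3h/2)$. □

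By Alexandrov's theorem ([7]), $V$ has a second-order expansion almost everywhere. The map $O(\cdot)$ is upper semicontinuous where defined, hence Borel. The theorems of Egorov and Lusin therefore give compact sets $G_m\subset\operatorname{int}\mathcal U$ with $\operatorname{vol}(\mathcal U\setminus G_m)\le2^{-m}$ and the following properties. The expansion is uniform over base points in $G_m$. The restrictions to $G_m$ of $H(\cdot)$, $\dim F(\cdot)$ and $O(\cdot)$ are continuous, the last in the Hausdorff metric.

Call $(b,h)$ *$m$-admissible* for $\alpha$ if $0<h\le1$ and $\alpha-b\in mW(b,h)$.

**Lemma 2.2.** For almost every $\alpha$ and all sufficiently large $m$, the set $b+m^{-1/k}W(b,h)$ meets $G_m$ whenever $(b,h)$ is $m$-admissible.

*Proof.* Let $m\ge2^k$. Consider all sets $b+\frac12W(b,h)$, $h\le1$, for which $b+m^{-1/k}W(b,h)$ misses $G_m$. Each has at least a fraction $1/m$ of its volume outside $G_m$.

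Select a maximal disjoint subfamily, proceeding through the dyadic ranges of $h$ in decreasing order. Every member $(b',h')$ then meets a selected member $(b,h)$ with $h'\le2h$. Applying Lemma 2.1 twice at a common point gives $W(b',h')\subset24W(b,h)$. Hence
$$b'+mW(b',h')\subset b+37mW(b,h).$$
The points $\alpha$ for which the assertion fails at $m$ thus have outer measure at most $(74m)^km2^{-m}$. The Borel–Cantelli lemma completes the proof. □

Larman [11] proved that the relative boundaries of the proper faces of a convex body have a union of zero surface measure; see also [5]. Hence $\alpha\in\operatorname{ri}F(\alpha)$ almost everywhere. We call $\alpha\in\operatorname{int}\mathcal U$ *regular* if this holds, $H(\alpha)$ exists, and the conclusion of Lemma 2.2 holds.

**Theorem 2.3.** Let $\alpha$ be regular and $F=F(\alpha)$. Then $H$ exists and is continuous on $\operatorname{ri}F$. Suppose that $(b_i,h_i)$ are admissible with a common constant, $h_i\to0$, and $b_i\to p\in\operatorname{ri}F$.

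(a) For any supergradients $\lambda_i$ of $V$ at $b_i$, locally uniformly in $y$,
$$h_i^{-1}\big[V(b_i)+\sqrt{h_i}\,\lambda_i\cdot y-V(b_i+\sqrt{h_i}\,y)\big]\to\tfrac12y^\top H(p)y .$$

(b) Suppose that $p=q\langle c,\mu\rangle+(1-q)p'$, where $\mu\in O(\alpha)$ and $p'\in\operatorname{ri}F$, and let $q_i\to q\in(0,1)$. Along a subsequence there are $\mu_i\to\mu$ in $O(K)$ and points $b_i'$ such that
$$b_i=q_i\langle c,\mu_i\rangle+(1-q_i)b_i',\qquad q_i\langle r,\mu_i\rangle+(1-q_i)V(b_i')\ge V(b_i)-o(h_i).$$

*Proof.* For each large $m$ choose $\beta_i^m\in G_m$ with $\beta_i^m-b_i\in m^{-1/k}W(b_i,h_i)$. Along a diagonal subsequence, $\beta_i^m\to p_m\in G_m$ for every $m$, and $p_m\to p$. The second difference of $V$ at $p$ with step $p_m-p$ is zero, so $p_m\in F$. In particular $O(p_m)=O(\alpha)$.

Constant sequences in $\operatorname{ri}F$ are admissible. So the points at which $H$ exists are dense in $\operatorname{ri}F$. If two such points satisfy $p'=(1-s)p''+sp'''$ with $p'''\in F$ and $0<s<1$, concavity gives $H(p')\le H(p'')/(1-s)$. Thus $H$ extends continuously from this dense set to $\operatorname{ri}F$. Part (a), applied to constant sequences, will show that the extension is minus the Hessian.

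(a) Let $\psi_i$ be the supporting plane with slope $\lambda_i$ minus $V$. Fix $R>0$. The uniform expansion on one fixed $G_m$, together with Lemma 2.1, gives $s\ge1$ such that $W(b_i,sh_i)$ contains the ball of radius $4R\sqrt{h_i}$ for large $i$.

We have $0\le\psi_i\le sh_i$ on $b_i+W(b_i,sh_i)$. On the concentric half of this body, $\psi_i$ is therefore $2sh_i$-Lipschitz in the norm defined by the body. For large $m$ and $|y|\le R$, this gives
$$\big|\psi_i(b_i+\sqrt{h_i}y)-\psi_i(\beta_i^m+\sqrt{h_i}y)\big|\le2sm^{-1/k}h_i .$$
Any limit $\Psi$ of the functions in (a) is thus within $2sm^{-1/k}$ of $\frac12y^\top H(p_m)y$ plus an affine function. Let $m\to\infty$. The affine part vanishes because $\Psi\ge0=\Psi(0)$. This applies to every subsequence, which proves (a).

(b) Fix a large $m$ and write $\beta_i=\beta_i^m$. Since $O(\beta_i)\to O(\alpha)$, there are $\mu_i\in O(\beta_i)$ tending to $\mu$. These determine $b_i'$.

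Choose $s\in(0,1)$, independently of $m$, with $(p'-sp)/(1-s)\in\operatorname{ri}F$. Define $\beta_i''$ by
$$\frac{\beta_i-q_i\langle c,\mu_i\rangle}{1-q_i}=s\beta_i+(1-s)\beta_i''.$$
The point $\beta_i''$ lies in the affine hull of $F(\beta_i)$ and tends to a point of $\operatorname{ri}F$. The faces $F(\beta_i)$ converge to $F$ and eventually have its dimension. Hence $\beta_i''\in F(\beta_i)$ eventually.

Let $\chi_i$ be the tangent plane at $\beta_i$ minus $V$. We have
$$b_i'=(1-s)\beta_i''+s\Big(\beta_i+\frac{b_i-\beta_i}{s(1-q_i)}\Big),\qquad b_i-\beta_i\in4m^{-1/k}W(\beta_i,h_i).$$
Convexity gives $(1-q_i)\chi_i(b_i')\le4m^{-1/k}h_i$. Since $\chi_i(b_i)\ge0$, the required inequality holds with error $4m^{-1/k}h_i$. A diagonal choice of $m$ finishes the proof. □

## 3 The Lagrangian Problem

We record some consequences of (iii). The letter $C$ denotes a constant which may change from line to line.

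Approximation in $L^1(\gamma)$ by continuous functions shows that $Qw$ is continuous for $w\in B(S)$. It also shows that, for $f\in C(K)+B(S)$, both $\langle f,\mu\rangle$ and $\langle|f|,\mu\rangle$ are continuous on the compact set
$$\mathcal M=\{\mu\in P(K):\mu_S\le C_0\gamma\}\supset O(K).$$

The kernel $m_0^{-1}\sum_{t=1}^{m_0}Q_\Phi^t$ contracts the span, uniformly in $\Phi$. So each $\Phi$ has a unique ergodic occupation measure $\mu$, and $\mu_S\ge\gamma/C$. Moreover, for bounded $f$, the Poisson equation
$$w-Q_\Phi w=\int f\,d\Phi-\langle f,\mu\rangle\tag{3.1}$$
has a solution with $\|w\|_\infty\le C\|f\|_\infty$.

**Lemma 3.1.** (a) If $w\in B(S)$, $\inf w=0$ and $w\ge Q_\Phi w-\delta$, then $\int w\,d\gamma\le C\delta$ and $Qw\le C\delta$.

(b) Let $f\in C(K)+B(S)$ and $g=\max_{O(K)}\langle f,\mu\rangle$. Then $g+w=\max_a(f+Qw)$ has a solution in $B(S)$.

*Proof.* For (a), sum $Q_\Phi^tw\le w+t\delta$ over $t\le m_0$ and use (iii).

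Part (b) is the usual vanishing discount argument. The discounted optimality equation can be written $g_\beta+w_\beta=\max_a(f+\beta Qw_\beta)$ with $\inf w_\beta=0$. Part (a) bounds $w_\beta$ uniformly. Integration against the occupation measure of a maximizing selector gives $g_\beta\le g$.

By Fatou's lemma, a sequential lower limit $w$ satisfies $g+w\ge f+Qw$. Its iterates under $w\mapsto\max_a(f-g+Qw)$ decrease. They are bounded below by (3.1), applied to a maximizing $\mu$. Their limit solves the equation, since maxima over compact sets commute with decreasing limits of continuous functions. □

From here to the end of Section 5, $\alpha$ is regular. We subtract $\alpha$ from all costs and translate $\mathcal U$ accordingly, so that **the budget rate is $0$**. Write $\lambda=\nabla V(0)$, $F=F(0)$ and $O^*=O(0)$, and put
$$\varphi(\beta)=V(0)+\lambda\cdot\beta-V(\beta).$$
Let $w_0$ solve the equation of Lemma 3.1(b) for $r-\lambda\cdot c$. The discrepancy function (cf. Mandl [14]) is
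$$D=V(0)+w_0-r+\lambda\cdot c-Qw_0\ge0 .$$
Then $\varphi(\beta)=\min\{\langle D,\mu\rangle:\mu\in O(K),\langle c,\mu\rangle=\beta\}$. Let $\mu[\beta]$ be a measurable choice of minimizer. With $Y_t=-\sum_{s<t}c(X_s,\Delta_s)$, every policy satisfies
$$TV(0)-E\sum_{t<T}r=E\sum_{t<T}D+\lambda\cdot EY_T+O(1).\tag{3.2}$$

Let $\Phi^\circ$ be the policy of $\mu^\circ=\mu[0]$. After a change on a null set, $\int D\,d\Phi^\circ=0$ at every state. Let $v$ solve (3.1) for $c$ and $\Phi^\circ$, and define
$$e=c+Qv-v,\qquad\sigma=Q(vv^\top)-(Qv)(Qv)^\top .$$
Then $\int e\,d\Phi^\circ=0$ at every state, and $\langle e,\mu\rangle=\langle c,\mu\rangle$ on $O(K)$. Up to sign, $v$ plays the role of the functions $v_l$ in [10, Theorem 3.1].

The next lemma compares an approximately invariant measure with the linear program. Its error is quadratic.

**Lemma 3.2.** Let $0<\theta<1$. Suppose that $\mu\in P(K)$ and that $\mu_S$ has a bounded $\gamma$-density. Put $\rho=d(\mu Q-\mu_S)/d\gamma$. Then there is $a\in\mathcal U$ with
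$$\varphi(a)\le\theta\langle D,\mu\rangle,\qquad|a-\theta\langle e,\mu\rangle|\le C_\theta\int\rho^2d\gamma .$$

*Proof.* Apply Lemma 3.1(b) to $z\cdot e-D$, where $z\in R^k$, and normalize $\inf w=0$. The gain is the convex conjugate $\varphi^*(z)$, which lies in $[0,C|z|]$.

Since $w\ge Q_{\Phi^\circ}w-\varphi^*(z)$, Lemma 3.1(a) bounds $\int w\,d\gamma$ and $Qw$ by $C\varphi^*(z)$. The optimality equation then gives $w\le C|z|$. Integrating the optimality inequality against $\mu$ and using $|\rho|\le\eta+\rho^2/\eta$, we obtain
$$\langle D,\mu\rangle\ge z\cdot\langle e,\mu\rangle-(1+C\eta)\varphi^*(z)-\frac C\eta|z|\int\rho^2d\gamma .$$
Choose $1+C\eta=1/\theta$ and multiply by $\theta$. The result follows from the duality formula
$$\sup_z\{z\cdot u-\varphi^*(z)-R|z|\}=\min_{|a-u|\le R}\varphi(a).\qquad\square$$

Let $\mathsf P$ be the orthogonal projection onto $F^\perp$. Note that $H(p)=\mathsf PH(p)\mathsf P$ on $\operatorname{ri}F$.

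**Lemma 3.3.** (a) On $\mathcal M$, $\langle|\mathsf Pe|,\mu\rangle\to0$ as $\langle D,\mu\rangle\to0$.

(b) Run the policy of $\mu\in O(K)$ for $\ell$ periods from a law $\nu\le C_0\gamma$, and let $\xi=\sum(c-\langle c,\mu\rangle)$. Then
$$E\sum D\le(\ell+C)\langle D,\mu\rangle,\qquad|E\xi|\le C,\qquad E|\xi|^4\le C\ell^2,$$
$$\big|\mathsf P\big(\ell^{-1}\operatorname{Cov}\xi-\langle\sigma,\mu\rangle\big)\mathsf P\big|\le C\big(\langle|\mathsf Pe|,\mu\rangle+1/\ell\big)^{1/2}.$$
In particular, $\Sigma(\mu)$ may be replaced by $\langle\sigma,\mu\rangle$ in (1.1).

*Proof.* (a) By compactness it suffices to show that $\mathsf Pe=0$ $\mu$-a.e. when $\langle D,\mu\rangle=0$. Let $\mu'$ be $\mu$ conditioned on any set of positive measure. Lemma 3.2, applied to $s\mu'+(1-s)\mu^\circ$, gives a point of $F$ within $O(s^2)$ of $\theta s\langle e,\mu'\rangle$. Letting $s\to0$ gives $\mathsf P\langle e,\mu'\rangle=0$.

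(b) By (3.1), $\eta_\ell=\sum_{t<\ell}(\nu Q_\Phi^t-\mu_S)$ has bounded total variation. Since $\eta_\ell=\nu-\mu_S+\eta_{\ell-1}Q_\Phi$, we get $|\eta_\ell|\le C\gamma\le C\mu_S$. This proves the first bound. The next two hold because, by (3.1), $\xi$ is a martingale with bounded increments plus a bounded term.

For $f=\mathsf P(e-\langle e,\mu\rangle)$, conditional expectations of future partial sums are bounded by (3.1). Expanding the square gives
$$E\Big|\sum f\Big|^2\le C\sum E|f|\le C\ell\langle|\mathsf Pe|,\mu\rangle .$$
Finally, $c=e+v-Qv$. Up to a bounded term, $\sum(v-Qv)$ is a martingale with covariance $\ell\langle\sigma,\mu\rangle+O(1)$. □

In the next two sections the periods $1,\dots,T-1$ are divided into blocks. For small $\varepsilon>0$, put
$$q=1-e^{-\varepsilon},\qquad n_j=\lceil(T-1)e^{-j\varepsilon}\rceil,\qquad t_j=T-n_j,\qquad\ell_j=n_j-n_{j+1}.$$
Block $j$ starts at $t_j$ and has length $\ell_j$. Let $\mathcal F_t$ be generated by the history up to $(X_{t-1},\Delta_{t-1})$, and let $E_j=E[\,\cdot\,|\mathcal F_{t_j}]$. For a block variable $\xi_j$ and a level $\Lambda$, its *truncation* is
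$$\hat\xi_j=\xi_j1\{|\xi_j|\le\Lambda\sqrt{\ell_j}\}-E_j\big[\xi_j1\{|\xi_j|\le\Lambda\sqrt{\ell_j}\}\big].$$
If $E_j|\xi_j|^4\le C\ell_j^2$, then $\xi_j-\hat\xi_j$ has conditional variance at most $C\ell_j/\Lambda^2$.

## 4 The Upper Bound

*Proof of Theorem 1.1(a).*

**Step 1: discretization.** Fix a schedule of period $L$, and take $\varepsilon=L/J$ with $J$ large. Freeze the schedule at $\mu^j=\mu(j\varepsilon)$ on $[j\varepsilon,(j+1)\varepsilon)$. At the grid points its plan satisfies
$$p_j=q\langle c,\mu^j\rangle+(1-q)p_{j+1}.\tag{4.1}$$
The average of $\frac12\operatorname{tr}[H(p_{j+1})\langle\sigma,\mu^j\rangle]$ over a period tends to the cost of the original schedule as $J\to\infty$.

We prefix finitely many terms so that $p_0=0$. To reach a point $p$, use the points $0,(1-q)^Ip,\dots,(1-q)p,p$. The consumption vectors required by (4.1) are $-(1-q)^{I+1}p/q,0,\dots,0$. They belong to $\operatorname{ri}F$ for large $I$. All $p_j$ lie in a compact convex subset of $\operatorname{ri}F\subset\operatorname{int}\mathcal U$ which contains $0$ and does not depend on $J$.

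**Step 2: one move.** Take $\tau$ small, $\theta=1-2\tau$ and $\Lambda=1/\tau$. Then take $\delta\le\tau q$ small, $M$ large and $n_*$ large, in this order. Let $\mathcal Z_j$ consist of the points $b=(1-\delta)b^-+y$ with
$$|b-p_j|\le\delta,\qquad\varphi(b^-)\le M/n_j,\qquad|y|\le4\Lambda/\sqrt{n_j}.$$
Since $\varphi(y)\le C|y|^2$ near $0$, convexity gives $\varphi((1\pm\delta/2)b)=O(1/n_j)$ on $\mathcal Z_j$. So the pairs $(b,1/n_j)$ are admissible with a common constant. Also, for $n_j\ge n_*$,
$$n_j\varphi(b)\le(1-\delta)M+C\Lambda^2/\delta\le M-1.\tag{4.2}$$

We claim that, for $n_j\ge n_*$ and $b\in\mathcal Z_j$, there are $\nu\in O(K)$ and $b'$ with $n_jb=\ell_j\langle c,\nu\rangle+n_{j+1}b'$ and
$$|(1-\delta)b'-p_{j+1}|\le\delta/2,\qquad|\langle\sigma,\nu-\mu^j\rangle|\le\tau,$$
$$\ell_j\langle D,\nu\rangle+n_{j+1}\varphi(b')\le n_j\varphi(b)+\tau.\tag{4.3}$$

Otherwise there are counterexamples with $n_j\to\infty$, with $(p_j,p_{j+1},\mu^j)$ fixed, and with $b\to\tilde p\in\operatorname{ri}F$. Put $p'=p_{j+1}/(1-\delta)$. The point $(\tilde p-(1-q)p')/q$ is in the span of $F$ and within $O(\delta)$ of $\langle c,\mu^j\rangle\in\operatorname{ri}F$. It is therefore the cost vector of some $\mu\in O^*$ within $O(\delta)$ of $\mu^j$ in total variation. Theorem 2.3(b) now gives a contradiction.

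**Step 3: the policy.** Be idle at time $0$. We maintain
$$Y_{t_j}=n_j(\theta b_j+\tau u_j),\qquad b_j\in\mathcal Z_j,$$
starting from $b_0=0$ and $u_0=O(1/T)$. Fix a small $\eta>0$. At the first $j$ with $n_j<n_*$ or $|u_j|>\eta$, become idle for good.

Before that time, select $\nu,b'$ for $b_j$ as in Step 2. In block $j$ use the policy of
$$\mu_j=\theta\nu+\omega_j\mu[b']+\tau\mu[u_j]+(\tau-\omega_j)\mu^\circ,\qquad\omega_j=\theta\delta n_{j+1}/\ell_j\le\tau .$$
Let $\xi_j$ be the sum of $c-\langle c,\mu_j\rangle$ over the block, and set
$$b_{j+1}=(1-\delta)b'-\frac{\hat\xi_j}{\theta n_{j+1}},\qquad u_{j+1}=u_j-\frac{\xi_j-\hat\xi_j}{\tau n_{j+1}}.$$
The identity for $Y$ is preserved, and (4.2)–(4.3) give $b_{j+1}\in\mathcal Z_{j+1}$.

In the original units, each remaining budget at the start of an active block is at least a fixed positive multiple of $n_j$. The block consumes at most $\bar c\,\ell_j$. Hence the policy is feasible when $\varepsilon$ is small.

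**Step 4: the loss.** Keep $u_j$ constant after stopping. Lemma 3.3(b) gives
$$E|u_j|^2\le\frac{C}{\tau^2\Lambda^2n_j}+O(n_j^{-2}),\qquad E|u_j|^4=O(n_j^{-2}).$$
Stopping at $j$ contributes $O(n_j)$ to (3.2). Since $P(|u_j|>\eta)=O(n_j^{-2})$, the total contribution of stopping is $O(1)$. The terms $\tau\ell_j\varphi(u_j)$ contribute at most $C\tau\log T+O(1)$.

On active blocks, $\langle D,\mu_j\rangle=O(1/n_j+|u_j|^2)$. For small $\eta$ and large $n_*$, Lemma 3.3 therefore gives
$$\mathsf P\,E_j[\hat\xi_j\hat\xi_j^\top]\,\mathsf P=\ell_j\big(\mathsf P\langle\sigma,\mu^j\rangle\mathsf P+O(\tau)\big).$$
Theorem 2.3(a), applied at $(1-\delta)b'\in\mathcal Z_{j+1}$, yields
$$n_{j+1}E_j\varphi(b_{j+1})\le(1-\delta)n_{j+1}\varphi(b')+\frac{e^\varepsilon-1}2\operatorname{tr}[H(p_{j+1})\langle\sigma,\mu^j\rangle]+O(\tau).$$
Combining this with (4.3), we get
$$\ell_j\langle D,\nu\rangle+\delta n_{j+1}\varphi(b')\le n_j\varphi(b_j)-n_{j+1}E_j\varphi(b_{j+1})+\frac{e^\varepsilon-1}2\operatorname{tr}[H(p_{j+1})\langle\sigma,\mu^j\rangle]+O(\tau).$$
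The left side, multiplied by $\theta$, is the remaining part of $\ell_j\langle D,\mu_j\rangle$.

Sum over the active blocks, of which there are at most $\varepsilon^{-1}\log T+1$. The first two terms on the right telescope in expectation. The corrections $C\langle D,\mu_j\rangle$ from Lemma 3.3(b) have bounded expected sum. Divide (3.2) by $\log T$ and let $T\to\infty$, $\tau\to0$ and $\varepsilon\to0$, in this order. Taking the infimum over schedules proves (a). □

## 5 The Lower Bound

*Proof of Theorem 1.1(b).* Take a feasible policy whose reward is within $1$ of the optimum. We may assume $Y_T=0$. Indeed, in the original units, dispose in each period of whatever would leave more than $\bar c$ per remaining period. This preserves feasibility and the reward. By (3.2) and part (a),
$$E\sum_{t<T}D=R_T+O(1)=O(\log T).\tag{5.1}$$

Fix $\theta\in(0,1)$, $\varepsilon$, $\Lambda\ge1$ and $M$. Constants $C$ may depend on $\theta$ and $\varepsilon$, but not on $\Lambda$ or $M$. We use the blocks $j<m$, where $m$ is the first index at which $n_m$ falls below a large fixed number. Thus $m\sim\varepsilon^{-1}\log T$.

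**Step 1: drift and noise.** For $t\ge1$, let $\mu_t\in\mathcal M$ be the conditional law of $(X_t,\Delta_t)$ given $\mathcal F_t$. Let $\tilde\mu_j$ be its average over block $j$. Let $\xi_j$ be the block sum of the bounded martingale differences
$$(e+v)(X_t,\Delta_t)-\langle e+v,\mu_t\rangle .$$
With $y_j=Y_{t_j}-Qv(X_{t_j-1},\Delta_{t_j-1})$, we have
$$y_{j+1}=y_j-\ell_j\langle e,\tilde\mu_j\rangle-\xi_j,$$
$$\ell_j^{-1}\mathsf PE_j[\xi_j\xi_j^\top]\mathsf P=\mathsf PE_j\langle\sigma,\tilde\mu_j\rangle\mathsf P+O\big(E_j\langle|\mathsf Pe|,\tilde\mu_j\rangle+1/\ell_j\big).\tag{5.2}$$

Let $\rho_j$ be the density of $\tilde\mu_jQ-(\tilde\mu_j)_S$. At each point of $S$, $\ell_j\rho_j$ is a sum of bounded martingale differences plus a bounded term. Hence $E\int\rho_j^4d\gamma\le C/\ell_j^2$. Lemma 3.2 gives random points
$$a_j=\theta\langle e,\tilde\mu_j\rangle+d_j,\qquad\varphi(a_j)\le\langle D,\tilde\mu_j\rangle,\qquad E|d_j|^2\le C/\ell_j^2 .$$

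**Step 2: a comparison path.** Put $u_0=0$ and
$$u_{j+1}=u_j+\frac{\theta^2(\xi_j-\hat\xi_j)-\theta\ell_jd_j}{(1-\theta)n_{j+1}}.$$
Then $E|u_j|^2\le C/(\Lambda^2n_j)+C/n_j^2$. Define
$$b_j=\theta^2y_j/n_j+(1-\theta)u_j,\qquad\tilde a_j=\theta a_j+(1-\theta)u_j,\qquad\beta_j=b_j-\theta^2\hat\xi_j/n_j .$$
With $q_j=\ell_j/n_j$, substitution gives
$$\beta_j=q_j\tilde a_j+(1-q_j)b_{j+1}.\tag{5.3}$$

Let $\hat\varphi$ be the infimal convolution of $\varphi$ with a large multiple of the norm. It is convex and Lipschitz, satisfies $0\le\hat\varphi\le\varphi$, and equals $\varphi$ on $\frac{1+\theta}2\mathcal U$. Also $\hat\varphi(u)\le C|u|^2$ everywhere. By convexity, both of the following are nonnegative:
$$Z_j=\ell_j\hat\varphi(\tilde a_j)+n_{j+1}\hat\varphi(b_{j+1})-n_j\hat\varphi(\beta_j),\qquad\Gamma_j=n_j\big(E_j\hat\varphi(\beta_j)-\hat\varphi(b_j)\big).$$
Since $Y_T=0$, we have $En_m\hat\varphi(b_m)=O(1)$. Telescoping and (5.1) give
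$$E\sum_j(Z_j+\Gamma_j)\le R_T+C\Lambda^{-2}\log T+O(1).\tag{5.4}$$

**Step 3: most blocks are admissible.** Call block $j$ *good* if
$$Z_j+\ell_j\langle D,\tilde\mu_j\rangle+\ell_jE_j\langle D,\tilde\mu_j\rangle+n_j|u_j|^2\le M,\qquad E_j\sum_{t\ge t_j}D\le\sqrt{n_j}.$$
By Markov's inequality, the expected number of other blocks is at most $CM^{-1}\log T+O(\log\log T)$.

Apply Lemma 3.2 to $n_j^{-1}\sum_{t\ge t_j}E_j\mu_t$. For this measure $\rho=O(1/n_j)$, and the integral of $e$ is $y_j/n_j+O(1/n_j)$. It follows that, uniformly on good blocks as $n_j\to\infty$, the points $b_j$ and $\beta_j$ approach the compact set $\theta F\subset\operatorname{ri}F$.

On a good block, we bound the second difference of $\hat\varphi$ at $\beta_j$ for two steps.

* For $w_1=q_j(\tilde a_j-\beta_j)$, it is at most $Z_j/n_j$, by (5.3) and convexity.
* Let $s=(1-\theta)/2$ and $w_2=sq_j\tilde a_j$. Since $(1+s)\theta<1$, convexity gives
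$$\hat\varphi((1\pm s)\tilde a_j)\le\varphi(a_j)+C|u_j|^2=O(1/n_j).$$
By (5.3), $\hat\varphi(\beta_j\pm w_2)\le\hat\varphi(\beta_j)+Z_j/n_j+O(1/n_j)$.

Now $\beta_j=w_2/(sq_j)-w_1/q_j$, and the second difference is a convex even function of the step. It is therefore $O(1/n_j)$ for a fixed small multiple of $\beta_j$. For such a step $\hat\varphi$ and $\varphi$ agree at all three points involved. Thus $(\beta_j,1/n_j)$ is admissible, with a constant independent of $j$ and $T$, once $n_j$ is large.

**Step 4: the second-order terms.** Let $\hat H(b)$ be the value of $H$ at the point of $\theta F$ nearest to $b$. This function is bounded and continuous.

The points entering $\Gamma_j$ lie within $O(n_j^{-1/2})$ of $\beta_j$. Theorem 2.3(a), Lemma 3.3(a) and (5.2) give, uniformly on good blocks as $n_j\to\infty$,
$$\Gamma_j\ge\frac{\theta^4q}2\operatorname{tr}\big[\hat H(b_j)E_j\langle\sigma,\tilde\mu_j\rangle\big]-C/\Lambda-o(1).$$
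On the other blocks use $\Gamma_j\ge0$. Since $b_j$ is $\mathcal F_{t_j}$-measurable, (5.4) implies
$$R_T\ge\frac{\theta^4q}2E\sum_j\operatorname{tr}\big[\hat H(b_j)\langle\sigma,\tilde\mu_j\rangle\big]-\Big(\frac C\Lambda+\frac CM+o(1)\Big)\log T.\tag{5.5}$$

**Step 5: comparison with schedules.** Fix $J$ and choose $j<m-J$ uniformly at random. As $T\to\infty$, every limit law of $(b_{j+i},\tilde\mu_{j+i})_{0\le i\le J}$ is carried by sequences satisfying
$$p_i\in\theta F,\qquad\mu^i\in O^*,\qquad p_i=q\theta^2\langle c,\mu^i\rangle+(1-q)p_{i+1}.$$
This follows from Step 3, the bound on $\rho_j$, (5.1) and (5.3).

Given such a sequence, form the schedule of period $J\varepsilon$ which equals $\nu^i=\theta^2\mu^i+(1-\theta^2)\mu^\circ$ on $[i\varepsilon,(i+1)\varepsilon)$. Its plan stays in $\theta F$. On the $i$th interval the plan is within $(\varepsilon+e^{-(J-i)\varepsilon})\operatorname{diam}F$ of $p_i$. By uniform continuity of $H$ on $\theta F$,
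$$\frac1J\sum_{i<J}\operatorname{tr}[H(p_i)\langle\sigma,\nu^i\rangle]\ge2\kappa-o(1),\tag{5.6}$$
where the error tends to zero when $J\to\infty$ and then $\varepsilon\to0$.

It remains to replace $\nu^i$ by $\mu^i$. If $H$ is bounded on $\operatorname{ri}F$, this changes (5.6) by $O(1-\theta)$.

Under Condition N, the kernel of $\sigma(x,a)$ does not depend on $a$. All $\mu\in O(K)$ have marginals equivalent to $\gamma$, so all matrices $\langle\sigma,\mu\rangle$ have the same kernel. By compactness, $\langle\sigma,\mu^\circ\rangle\le C_1\langle\sigma,\mu\rangle$ on $O(K)$, with $C_1$ independent of $\theta$. Hence
$$\langle\sigma,\nu^i\rangle\le\big(1+C_1(1-\theta^2)\big)\langle\sigma,\mu^i\rangle .$$

Insert (5.6) into (5.5) and divide by $\log T$. Let $T\to\infty$, then $M,\Lambda,J\to\infty$, then $\varepsilon\to0$, and finally $\theta\to1$. This gives $\liminf R_T/\log T\ge\kappa$. □

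## 6 Characterization Of $\kappa$ And Examples

*Proof of Theorem 1.2(a).* Let $\alpha$ be regular, normalized as in Section 3. If $Q$ does not depend on the action, then $\langle\sigma,\mu\rangle$ is constant on $O(K)$ and the result follows from (1.1). It is also immediate if $\dim F=0$ or $H\equiv0$. For $k\le3$, the remaining cases are $\dim F=1$ and $\dim F=k-1$. In both we use $\dot p=p-\langle c,\mu(s)\rangle$.

Suppose that $\dim F=1$. The function
$$a\mapsto\min\{\operatorname{tr}[H(p)\langle\sigma,\mu\rangle]:\mu\in O^*,\ \langle c,\mu\rangle=a\}$$
is convex, and its value at $a=p$ is at least $2\kappa_0$. Let $\zeta(p)$ be its right derivative there; $\zeta$ is Borel and locally bounded. The integrand in (1.1) is at least $2\kappa_0-\zeta(p)\dot p$. The last term integrates to zero over a period.

Suppose that $\dim F=k-1$ and $H\not\equiv0$. By the comparison of Hessians in the proof of Theorem 2.3, $H(p)=nn^\top/G(p)$ on $\operatorname{ri}F$, where $n$ is a unit normal and $0<G<\infty$. Let $p=qa+(1-q)p'$, with $a,p'\in\operatorname{ri}F$.

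Apply Theorem 2.3(b) to the admissible points $p+\sqrt{h_i}\,n$. Then apply part (a) at the projections onto $F$ of the two resulting points. Their normal components are $O(\sqrt{h_i})$ by convexity. In the limit we obtain $y,y'$ with
$$qy+(1-q)y'=1,\qquad\frac{qy^2}{G(a)}+\frac{(1-q)y'^2}{G(p')}\le\frac1{G(p)} .$$
The Cauchy–Schwarz inequality shows that $G$ is convex. Hence the integrand in (1.1) is, for almost every $s$, at least
$$2\kappa_0\frac{G(\langle c,\mu(s)\rangle)}{G(p(s))}\ge2\kappa_0\Big(1-\frac d{ds}\log G(p(s))\Big).$$
Integration over a period completes the proof. □

*Proof of Theorem 1.2(b).* Identify $R^2$ with the complex plane. Let $S=\{\sqrt2e^{i\vartheta}\}$, with $\gamma$ uniform, and put
$$G(w)=\begin{pmatrix}1+w_1&w_2\\w_2&1-w_1\end{pmatrix}.$$
The actions are $(y,w)$ with $|y|\le1$ and $|w|\le1/3$. With $\mathbf 1=(1,1,1,1)$, let
$$c=3\cdot\mathbf 1+(y+x,w),\qquad r=\mathbf 1\cdot c-\tfrac12y^\top G(w)^{-1}y .$$
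The next state has density $1+2\operatorname{Re}(\overline{iw}\,e^{2i\vartheta})\in[\frac13,\frac53]$. Its mean is zero and its covariance is $G(iw)$. Add an idle action with a uniform next state and a sufficiently negative reward. Then (i)–(iii) and Condition N hold.

The function $y^\top G(w)^{-1}y$ is jointly convex. For $\alpha=3\cdot\mathbf 1+(y,w)$, with $y$ small and $|w|<1/3$, it follows that
$$V(\alpha)=\mathbf 1\cdot\alpha-\tfrac12y^\top G(w)^{-1}y .$$
With $z=G(w)^{-1}y$, the Lagrangian-optimal actions are exactly $(G(w')z,w')$, $|w'|\le1/3$. So the face is a disc with coordinate $w'$.

Fluctuations of these actions lie along the face and are annihilated by $H$. If the plan has coordinate $w_p$ and $\langle c,\mu\rangle$ has coordinate $w_\mu$, then
$$\tfrac12\operatorname{tr}[H(p)\Sigma(\mu)]=\tfrac12\operatorname{tr}[G(w_p)^{-1}G(iw_\mu)]=\frac{1-\operatorname{Re}(\overline{w_p}\,iw_\mu)}{1-|w_p|^2}.$$
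For constant schedules $w_p=w_\mu$, and so $\kappa_0=1$. For $w_\mu(s)=\frac13e^{2is}$ we have $w_p=w_\mu/(1-2i)$, and the expression equals $43/44$. Approximation by step functions gives $\kappa\le43/44$. □

*Proof of Theorem 1.2(c).* Put $w_1=1/4$. Choose recursively integers $N_m$, each a multiple of its predecessor, with $\log N_m\ge m/w_m$, and put $w_{m+1}=N_m^{-16}/2$. Let $U_m$ interpolate $z^2/2$ linearly at the multiples of $1/N_m$. Define
$$U=\sum_mw_mU_m,\qquad U^*(b)=\max_{|z|\le1}\{zb-U(z)\}.$$
Let $S=\{-1,1\}$, with the following actions.

| Action | Costs | Reward | Next state |
|---|---|---|---|
| type 1, $a\in[-1,1]$ | $(4+a+x,\ 0)$ | $a-a^2/2$ | fair coin |
| type 2, $b\in[-1,1]$ | $(4+b+2x,\ 1)$ | $1+b-U^*(b)$ | $-x$ |
| idle | $(0,0)$ | $-20$ | fair coin |

Assumptions (i)–(iii) hold. Up to a telescoping term, type 1 has first cost $4+a$ plus a fresh fair sign, while type 2 has first cost exactly $4+b$.

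Almost every $z\in(-\frac12,\frac12)$ is at distance at least $N_m^{-2}$ from the multiples of $1/N_m$ for all large $m$. For such $z$ and $0<s<1$, put $b_z=U'(z)$ and
$$\alpha=(4+(1-s)z+sb_z,\ s).$$
For fixed $s$, the map $z\mapsto\alpha_1$ increases at rate at least $1-s$. So these budgets form a set of positive measure. Formula (3.2) holds with the positive multiplier $\lambda=(1-z,\ 1+U(z)-z^2/2)$ and
$$D=\tfrac12(a-z)^2\ \text{ for type 1},\qquad D=U^*(b)+U(z)-zb\ \text{ for type 2},\qquad D\ge1\ \text{ when idle}.$$
In particular, $R_T$ is bounded below.

First let $T=N_m^2$. Use type 1 with $a=z$ for $T-\lfloor sT\rfloor$ periods. Become idle if the sum of signs ever exceeds $T^{2/3}$ in modulus; this contributes $O(1)$ to the loss. Otherwise finish with type 2 and a constant $b=b_z+\eta$ which leaves a bounded nonnegative surplus. Then $E\eta^2=O(1/T)$.

Since $U-w_mU_m$ is convex, any subgradient $z'$ of $U^*$ at $b$ satisfies $|z'-z|\le|\eta|/w_m+1/N_m$. Thus $D\le|\eta|(|\eta|/w_m+1/N_m)$, and
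$$R_T=O(1/w_m)=o(\log T).$$

Next let $T=N_m^{16}$ and $d=T^{-1/8}$. The functions $U_1,\dots,U_m$ are affine on $[z-d,z+d]$, so type 2 satisfies $D\ge d|b-b_z|-O(1/T)$.

Consider any feasible policy, and put $n=\lceil(1-s)T\rceil$. Let $u_i=a-z$ and $\xi_i$ be the control and the sign at the $i$th use of type 1. If there are fewer than $n$ uses, add zero controls and independent signs. Put $Z=\sum_{i\le n}(u_i+\xi_i)$.

The two budget identities show that $|Z|$ is at most $\sum|b-b_z|$ plus a constant times the sum of $1$, the final surpluses and the number of idle periods. Therefore (3.2) is at least
$$E\Big[\tfrac12\sum_{i\le n}u_i^2+\frac dC|Z|\Big]-O(1).$$
Define
$$y_i=\sum_{j<i,\ j\le n-\sqrt T}\frac{\xi_j}{n-j},\qquad\mathcal L=\sum_{j\le n-\sqrt T}\frac1{n-j}=\tfrac12\log T+O(1).$$
We have $Ey_iu_i=Ey_{n+1}u_i$ and $\sum_{i\le n}Ey_i^2=E[y_{n+1}\sum_i\xi_i]=\mathcal L$. Hence the inequality $u_i^2/2\ge-y_iu_i-y_i^2/2$ gives
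$$\tfrac12E\sum_{i\le n}u_i^2\ge\tfrac12\mathcal L-E[y_{n+1}Z].$$
By Hoeffding's inequality, $P(|y_{n+1}|>d/C)\le2\exp(-T^{1/4}/C')$. So the last term is absorbed by $dE|Z|/C+O(1)$. Thus $R_T\ge\frac14\log T-O(1)$ along this second sequence. □
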